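# The Optimal Complexity of Decentralized Optimization with Periodically Changing Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Koloskova et al. (2020) describe a changing topology by two numbers: every $\tau$ gossip steps shrink the squared disagreement by a factor $1-p$. The optimization terms of their rates carry the network factor $\tau/p$, and they suggest that acceleration might reduce it to $\tau/\sqrt p$. For arbitrary sequences of graphs, no reduction is possible.

We settle the question for periodic schedules, which sweep repeatedly through $\tau$ fixed mixing matrices. Up to absolute constants, the optimal network factor is
$$\min\{\tau/p,\ \tau^{3/2}/\sqrt p\}$$
in general, and
$$\min\{\tau/p,\ \tau^{5/4}/\sqrt p\}$$
for positive semidefinite matrices such as pairwise averaging. We also determine all intermediate cases. The results hold for strongly convex and for non-convex objectives.

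The lower bounds allow unlimited messages and full knowledge of the network. The upper bounds use a new accelerated gossip scheme that sends one vector per step with the given weights.

## 1 Introduction

In many decentralized systems the links take turns. A node may serve only one peer at a time, or the time slots of a shared channel may be assigned in advance. The topology then changes in every step, but it repeats.

Koloskova et al. (2020) include such schedules in their analysis of decentralized SGD (their Section 5.2). With $\kappa=L/\mu$, the optimization term of their strongly convex rate is $\kappa\frac{\tau}{p}\log\frac1\epsilon$. In their Section 6.3 they argue that a factor $\tau$ is unavoidable, and that acceleration might replace $\kappa/p$ by its square root. This would give $\tau\sqrt{\kappa/p}\,\log\frac1\epsilon$.

Kovalev et al. (2021) later showed that the square root of $p$ is out of reach when the graph may change arbitrarily. For periodic schedules, known methods leave a gap. The lower bound for a fixed graph gives the network factor $\tau/\sqrt p$. Chebyshev acceleration does not attain it, because the product $A$ of one period is not symmetric. One can accelerate $A^\top A$ instead, but $A^\top$ needs the matrices in reverse order, which takes $\tau$ periods. This gives the upper bound $\min\{\tau/p,\tau^2/\sqrt p\}$.

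We show that neither of these bounds is tight, and we close the gap.

### 1.1 Contributions

- We prove a lower bound for all first-order decentralized algorithms on periodic schedules. It rules out the factor $\tau/\sqrt p$, even when every step consists of disjoint pairwise averagings.
- We give a gossip scheme that matches the lower bound for all $p$ and $\tau$. Its cost has no logarithmic factors and does not depend on the number of nodes.
- We show that the exponent of $\tau$ depends on the smallest eigenvalue of the mixing matrices, and we determine this dependence up to constants (Table 1).

## 2 Related Work

For a fixed graph, Scaman et al. (2017) proved that Chebyshev acceleration gives the optimal dependence on the spectral gap. For arbitrarily changing graphs, the optimal dependence is linear in the inverse gap. This was shown by Kovalev et al. (2021) for strongly convex functions and by Huang and Yuan (2022) for non-convex functions. Li and Lin (2024) give upper bounds under a contraction assumption over windows.

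The hard instance of Kovalev et al. is a star whose center rotates. Its period is as long as its mixing time, so it has $p=\Theta(1)$ when $\tau$ is the period. It therefore yields only $\Omega(\tau)$ in our setting.

Metelev et al. (2023) and Dvinskikh et al. (2026) study acceleration on slowly varying networks. Our matrices may change completely from one step to the next. Yarmoshik and Klimenko (2026) prove lower bounds in terms of the global condition number, whereas we use the usual local one. Periodic gossip without acceleration is treated by Liu et al. (2011), and Gaitonde and Mossel (2024) compare sweeps of projections with their random counterparts. We know of no matching bounds for acceleration on periodic schedules.

Our proofs borrow several ideas.

- The reduction from slow information flow to slow optimization is that of Arjevani and Shamir (2015), Scaman et al. (2017), and Lu and De Sa (2021). Our part is the network. Its basic gadget imitates countercurrent extraction (Craig, 1944).
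- Our momentum scheme resembles Hessian-driven damping (Alvarez et al., 2002) and the implicit treatment of skew terms by Chen and Wei (2023). Its inner loop meets a relative error criterion of the kind introduced by Solodov and Svaiter (1999).
- The square root in Lemma 1 is related to the approximation of $W^\tau$ by a polynomial of degree about $\sqrt\tau$ (Carne, 1985). Quantum speedups for ordered products appear in Lin and Lin (2016) and in *Free-Reflection Quantum Signal Processing* (2026). We need a relative error bound for a quadratic form, and we prove it directly.

## 3 Setup

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where node $i$ has access to exact gradients of $f_i$.

### 3.1 Assumptions on the objective

Every $f_i$ is $L$-smooth. In the *strongly convex* case every $f_i$ is also $\mu$-strongly convex, and $\kappa:=L/\mu$. In the *non-convex* case we assume $f(0)-\inf f\le F_0$ and write
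$$\zeta_0^2:=\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2 .$$

### 3.2 Assumptions on the mixing matrices

A *mixing matrix* is a symmetric doubly stochastic matrix in $[0,1]^{n\times n}$. Step $t=1,2,\dots$ uses the mixing matrix $W_t$. We write $A_t:=W_t\cdots W_1$, with $A_0:=I$ and $A:=A_\tau$.

**Definition 1.** Let $p\in(0,1]$, $\tau\in\mathbb N$ and $\delta\in[0,\frac12]$. A *$(p,\tau,\delta)$-schedule* is a sequence of mixing matrices such that, for all $t$ and all $x\perp\mathbf 1$,
$$W_{t+\tau}=W_t,\qquad \|Ax\|^2\le(1-p)\|x\|^2,\qquad W_t\succeq(2\delta-1)I .$$

The second condition is Assumption 4 of Koloskova et al. for a deterministic periodic sequence. The third always holds with $\delta=0$, and it holds with a given $\delta$ if all diagonal entries are at least $\delta$. Our results are expressed through
$$m:=\min\Big\{\tau,\sqrt{\tau/\delta}\Big\},\qquad H:=\tau\min\Big\{\frac1p,\sqrt{\frac mp}\Big\}, \tag{1}$$
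where $m=\tau$ if $\delta=0$.

### 3.3 Algorithms

The lower bounds apply to the *first-order decentralized algorithms* of Scaman et al. (2017) and Kovalev et al. (2021). The memory of node $i$ is a subspace of $\mathbb R^d$, initially $\{0\}$. Between steps, the node may add any number of gradients of $f_i$ at points of its memory. In the strongly convex case it may also use gradients of the conjugate $f_i^*$. In step $t$ it receives the entire memory of every node $j$ with $(W_t)_{ij}>0$.

The upper bounds use only *gossip algorithms*. In step $t$ these multiply at most one vector by $W_t$ (coordinatewise, if the nodes hold values in $\mathbb R^d$). The nodes share a clock and know $p$, $\tau$ and $\delta$, but need no other global information about the network.

We count steps. All constants hidden in $O$ and $\Omega$ are absolute.

## 4 Accelerated Periodic Gossip

Momentum methods work best with a symmetric matrix. The following lemma provides one, at a price of $O(m)$ periods per product.

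**Lemma 1 (Symmetric surrogate).** *For every $(p,\tau,\delta)$-schedule there are a convex combination $\bar A$ of $A_1,\dots,A_\tau$ and a symmetric matrix $K$ with $K\mathbf 1=0$ such that*
$$\frac p{36}\|x\|^2\le\langle x,Kx\rangle\le\langle x,(I-\bar A)x\rangle\qquad\text{for all }x\perp\mathbf 1. \tag{2}$$
*A gossip algorithm can multiply by $\bar A$ in one period and by $K$ in $O(m)$ periods.*

Chebyshev acceleration of $K$ would take $O(m/\sqrt p)$ periods. We instead use a stepsize that is $m$ times larger. The resulting instability is removed by an implicit damping term, built from the cheap but non-symmetric matrix $I-\bar A$. Set
$$h:=\lceil m\rceil,\quad q:=\frac{hp}{36},\quad B:=h(I-\bar A),\quad C:=hK-qI,\quad J:=3(h+1),\quad k_*:=1+\big\lceil\sqrt{2/q}\,\big\rceil .$$

**Algorithm 1 (Accelerated periodic gossip).** The input is $v_0\in\mathbb R^n$, and $x_0:=0$. For $k=0,\dots,k_*-1$:

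1. Compute $g:=-Cx_k-Bv_k$.
2. Set $e_0:=0$ and $e_{j+1}:=(h\bar Ae_j+g)/(h+1)$ for $j=0,\dots,J-2$.
3. Set $u:=\frac1J\sum_{j=0}^{J-1}e_j$, which approximates $(I+B)^{-1}g$.
4. Update $x_{k+1}:=x_k+v_k+u$ and $v_{k+1}:=v_k+g-Bu$.

The output is $v_{k_*}/c$. Here $c$ is the value of $v_{k_*}$ in the scalar recursion with $\bar A=1$, $K=0$ and $v_0=1$, which every node can compute.

The reversed products inside $K$ cannot be replaced by powers of $A$, even for $\tau=2$. Let $S_1,S_2$ be the permutation matrices of $i\mapsto-i$ and $i\mapsto1-i$ on $\mathbb Z_n$. With $\rho=\sqrt{1-p}$, take $W_1=\rho S_1+\frac{1-\rho}n\mathbf 1\mathbf 1^\top$ and $W_2=S_2$. As $n$ grows, the eigenvalues of $A$ fill the circle of radius $\rho$. A polynomial of degree $k$ with value $1$ at $1$ has modulus at least $\rho^k$ somewhere on this circle. So no polynomial in $A$ beats plain gossip for all $n$.

## 5 Examples

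- **Alternating gossip** sweeps through $\tau$ arbitrary mixing matrices. Here $\delta=0$ and $H\le\tau^{3/2}/\sqrt p$.
- **Pairwise, matching and clique gossip** use orthogonal projections. Here $\delta=\frac12$ and $H=O(\tau^{5/4}/\sqrt p)$.
- **Metropolis–Hastings weights** on graphs of degree at most $D$ allow $\delta=1/(D+1)$. This gives $H=O(D^{1/4}\tau^{5/4}/\sqrt p)$.

Steps without communication correspond to $W_t=I$ and may be added to any of these.

## 6 Convergence Results

### 6.1 Upper Bounds

**Theorem 2 (Consensus).** *On every $(p,\tau,\delta)$-schedule, a gossip algorithm computes in $O(H/\tau)$ periods a linear map $P$ with*
$$P\mathbf 1=P^\top\mathbf 1=\mathbf 1,\qquad \|Px\|\le\tfrac12\|x\|\quad\text{for all }x\perp\mathbf 1 .$$

**Theorem 3 (Optimization).** *On every $(p,\tau,\delta)$-schedule, gossip algorithms achieve the following.*

**Strongly convex:** *The accuracy $\sum_i\|x_i-x^\star\|^2\le\epsilon$ is reached after*
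$$O\Big(H\sqrt\kappa\,\log\frac1\epsilon\Big)$$
*steps. As usual, the dependence on the initial error inside the logarithm is suppressed.*

**Non-convex:** *The average of $\|\nabla f(x_i^{(k)})\|^2$ over nodes $i$ and iterations $k$ is at most $\epsilon$ after*
$$O\Big(H\frac{LF_0}{\epsilon}+H\log\Big(2+\frac{\zeta_0^2}\epsilon\Big)\Big)$$
*steps.*

### 6.2 Lower Bound

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ such that for all $p$, $\tau$ and $\delta$, some $(p,\tau,\delta)$-schedule has both of the following properties.*

**Strongly convex:** *For all $\kappa\ge2$ and $\epsilon\le\epsilon_0$ there are quadratic functions $f_i$ on which every first-order decentralized algorithm needs*
$$\Omega\Big(H\sqrt\kappa\,\log\frac1\epsilon\Big)$$
*steps to find $x$ with $\|x-x^\star\|^2\le\epsilon\|x^\star\|^2$.*

**Non-convex:** *For all $L$, $F_0$ and $\epsilon\le\epsilon_0LF_0$ there are functions $f_i$ with $\zeta_0^2=O(\epsilon)$ on which every such algorithm needs*
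$$\Omega\Big(H\frac{LF_0}\epsilon\Big)$$
*steps to find $x$ with $\|\nabla f(x)\|^2\le\epsilon$.*

*In both cases, $x$ may be any linear combination of vectors held by the nodes. If $\min\{m,1/p\}\ge2^{11}$, every node has at most one peer in each step.*

**Table 1.** The optimal network factor, up to constants. It multiplies $\sqrt\kappa\log\frac1\epsilon$. The first and last rows follow from the cited results by treating $\tau$ steps as one round.

| Mixing matrices | Factor | Reference |
|---|---|---|
| one fixed matrix every $\tau$ steps | $\tau/\sqrt p$ | Scaman et al. (2017) |
| periodic, $W_t\succeq0$ | $\min\{\tau/p,\ \tau^{5/4}/\sqrt p\}$ | this work |
| periodic, $W_t\succeq(2\delta-1)I$ with $\delta\ge1/\tau$ | $\min\{\tau/p,\ \tau^{5/4}\delta^{-1/4}/\sqrt p\}$ | this work |
| periodic | $\min\{\tau/p,\ \tau^{3/2}/\sqrt p\}$ | this work |
| arbitrary sequence | $\tau/p$ | Kovalev et al. (2021) |

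### 6.3 Discussion

**When acceleration helps.** If $p\ge1/m$, then $H=\tau/p$. In this range the network factor of Koloskova et al. is optimal among all first-order algorithms, even though the schedule is deterministic and known. If $p<1/m$, the optimal gain is a factor $1/\sqrt{mp}$. For example, at $p=\tau^{-2}$ the earlier bounds place the network factor between $\tau^2$ and $\tau^3$. The answer is $\tau^{5/2}$ in general and $\tau^{9/4}$ for pairwise averaging.

**Why the period costs more than a factor $\tau$.** In the hard schedule, one period carries mass across about $m$ layers of nodes in one direction. These long jumps make $p$ large. In the opposite direction the links become available in the wrong order, and information advances by at most two layers per period. Optimization needs both directions.

**Designing schedules.** If $W_t=W_{\tau+1-t}$ for $1\le t\le\tau$, then $A$ is symmetric and Chebyshev acceleration gives $\tau/\sqrt p$. For equal $p\le1/m$ and $\tau$, sweeping back and forth is therefore better by a factor $\sqrt m$ in the worst case.

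## 7 Extensions

The lower bounds also hold with stochastic gradients, since exact gradients are a special case. Our upper bounds cover exact gradients only. The map $P$ can serve as the averaging step of other methods, but we do not analyze the noise terms or the case $\mu=0$ here.

The schedule itself must be periodic, and a periodic sampling distribution is not enough. Suppose that all nodes average once per period with probability $p$ and are otherwise silent. Then the expected consensus rate is $p$, but the nodes wait $\tau/p$ steps on average between communications.

# Appendix

Appendix A derives Theorem 2 from Lemma 1, and Appendix B proves that lemma. Appendix C proves Theorem 3. Appendix D contains the lower bound and can be read on its own.

## A Proof of Theorem 2

### A.1 Proof Sketch

Both $\bar A$ and $K$ preserve $\operatorname{span}(\mathbf 1)$ and $\mathbf 1^\perp$, so Algorithm 1 can be analyzed on each subspace separately. On $\mathbf 1^\perp$, inequality (2) gives
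$$0\le\langle x,Cx\rangle\le\langle x,Bx\rangle, \tag{3}$$
and an energy argument keeps $v_k$ bounded. On $\operatorname{span}(\mathbf 1)$ we have $C=-qI$, and $v_k$ grows. Dividing by this growth produces the contraction.

### A.2 The Inner Loop and the Energy

**Lemma 5.** *In every iteration, $\|g-(I+B)u\|\le\|u\|$.*

*Proof.* Put $U:=\frac h{h+1}\bar A$. Then $\|U\|\le\frac h{h+1}$ and $I+B=(h+1)(I-U)$. Let $z:=(I+B)^{-1}g$. The inner iterates satisfy $z-e_j=U^jz$. Hence $z-u=Ez$ with $E:=\frac1J\sum_{j<J}U^j$. We have
$$\|E\|\le\frac{h+1}J=\frac13,\qquad (I+B)E=\frac13(I-U^J).$$
Therefore $\|g-(I+B)u\|=\|(I+B)Ez\|\le\frac23\|z\|\le\|u\|$. ∎

**Lemma 6.** *If $v_0\perp\mathbf 1$, then $\|v_k\|\le\|v_0\|$ for all $k$.*

*Proof.* Let $\mathcal E_k:=\|v_k\|^2+\langle x_k,Cx_k\rangle$. The increments in iteration $k$ are
$$\Delta x=v_k+u,\qquad \Delta v=g-Bu=-Cx_k-B\Delta x .$$
Substituting $Cx_k=-\Delta v-B\Delta x$ gives
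$$
\begin{aligned}
\mathcal E_{k+1}-\mathcal E_k
&=2\langle v_k,\Delta v\rangle+\|\Delta v\|^2+2\langle Cx_k,\Delta x\rangle+\langle\Delta x,C\Delta x\rangle\\
&=\|\Delta v\|^2-2\langle u,\Delta v\rangle-\langle\Delta x,(2B-C)\Delta x\rangle\\
&\le\|\Delta v-u\|^2-\|u\|^2 ,
\end{aligned}
$$
where the last line uses (3). Since $\Delta v-u=g-(I+B)u$, Lemma 5 shows that this is at most zero. By (3) again, $\|v_k\|^2\le\mathcal E_k\le\mathcal E_0=\|v_0\|^2$. ∎

### A.3 Completing the Proof

If $mp>1$, then $H=\tau/p$ and we take $P=A^{\lceil2/p\rceil}$.

Otherwise, let $P$ be the map computed by Algorithm 1. On input $\mathbf 1$ the algorithm follows the scalar recursion, in which $B=0$ and $g=qx_k$. By induction all quantities in this recursion are nonnegative, and
$$x_{k+1}\ge x_k+v_k,\qquad v_{k+1}=v_k+qx_k .$$
Thus $v_k\ge1$ and $x_k\ge k$, so that $c\ge1+qk_*(k_*-1)/2\ge2$.

The normalization gives $P\mathbf 1=\mathbf 1$. Since $P$ also preserves $\mathbf 1^\perp$, we have $P^\top\mathbf 1=\mathbf 1$. Lemma 6 gives $\|Px\|\le\frac12\|x\|$ on $\mathbf 1^\perp$.

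Each iteration uses one product with $K$ and $O(m)$ products with $\bar A$. The total number of periods is $O(mk_*)=O(m+\sqrt{m/p})$. Because $mp\le1$, this is $O(\sqrt{m/p})=O(H/\tau)$. ∎

## B Proof of Lemma 1

For every matrix $T$ with $\|T\|\le1$,
$$\|x-Tx\|^2+\big(\|x\|^2-\|Tx\|^2\big)=2\langle x,(I-T)x\rangle, \tag{4}$$
and both terms on the left are nonnegative.

If $\delta\tau\le1$, then $m=\tau$. Take $\bar A=A$ and $K=\frac12(I-A^\top A)$. Then (2) follows from Definition 1 and (4). A product with $A^\top=W_1\cdots W_\tau$ takes $\tau$ periods, one for each factor.

From now on let $\delta\tau>1$, so that $m=\sqrt{\tau/\delta}$. Put
$$\lambda:=\sqrt{\delta\tau}>1,\qquad \bar A:=\frac12A+\frac1{2\tau}\sum_{t=1}^\tau A_t .$$
One period produces all the vectors $A_tx$, and hence $\bar Ax$.

To construct $K$, we write the trajectory of one period as the solution of a linear system with condition number $O(m)$. A product with the matrix of this system, or with its transpose, will take only one period.

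### B.1 One Period as a Linear System

Let $D_t:=(I-W_t)^{1/2}$. On $(\mathbb R^n)^\tau$ define
$$D:=\operatorname{diag}(D_1,\dots,D_\tau),\qquad (Zw)_t:=w_{t-1}\ \ (w_0:=0),\qquad R:=\big(I+\lambda(I-Z)\big)^{-1}.$$
We have $\|D\|\le\sqrt2$ and $\|Z\|\le1$. Also $I-R=\lambda(I-Z)R$, so $\langle Rw,(I-R)w\rangle\ge0$ for all $w$. It follows that $\|R\|\le1$ and $\|I-R\|\le1$.

For pairs $z=(w,y)$ of such vectors, define
$$Mz:=\big((I-R)w+RDy,\ \ y/\lambda-DZw\big),\qquad \Lambda z:=\big(w,\ (2I-D^2)y/\delta\big).$$
The bounds on the four blocks give $\|M\|\le1+\sqrt2\le3$. Since $2I-D_t^2=I+W_t\succeq2\delta I$, the norm $\|z\|_\Lambda:=\langle z,\Lambda z\rangle^{1/2}$ satisfies $\|z\|_\Lambda\ge\|z\|$.

For $x\in\mathbb R^n$, define $z(x)=(w,y)$ by
$$w_t=\frac{A_tx-x}{\sqrt\tau},\qquad y_t=\sqrt\delta\,D_tA_{t-1}x .$$
Then $\lambda(w_t-w_{t-1})+D_ty_t=0$ and $y_t/\lambda-D_tw_{t-1}=D_tx/\sqrt\tau$. In other words,
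$$Mz(x)=Vx,\qquad\text{where } Vx:=\big(0,\ D(x,\dots,x)/\sqrt\tau\big). \tag{5}$$

Because $D_t(I+W_t)D_t=I-W_t^2$, the contribution of $y$ to the norm telescopes:
$$\|z(x)\|_\Lambda^2=\frac1\tau\sum_{t=1}^\tau\|A_tx-x\|^2+\|x\|^2-\|Ax\|^2 .$$
By Definition 1 and (4), every $x\perp\mathbf 1$ satisfies
$$p\|x\|^2\le\|z(x)\|_\Lambda^2\le4\langle x,(I-\bar A)x\rangle. \tag{6}$$

### B.2 Conditioning

**Lemma 7.** *For all $z$, we have $\|z\|_\Lambda\le7m\|Mz\|$.*

*Proof.* Let $z=(w,y)$, $Mz=(a,b)$ and $\rho:=\|Mz\|$. Put
$$u:=w-a,\qquad \varphi:=y/\lambda,\qquad c:=b+DZa .$$
Then $\|c\|^2\le3\rho^2$. Multiplying the first block of $Mz=(a,b)$ by $R^{-1}/\lambda$, we can write the two blocks as
$$u_t=u_{t-1}-D_t\varphi_t+a_t/\lambda,\qquad \varphi_t=D_tu_{t-1}+c_t,\qquad u_0=0 .$$

Let $s_t:=\langle\varphi_t,(I+W_t)\varphi_t\rangle\ge2\delta\|\varphi_t\|^2$. Since $D_tu_{t-1}=\varphi_t-c_t$,
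$$\|u_{t-1}-D_t\varphi_t\|^2=\|u_{t-1}\|^2+2\langle c_t,\varphi_t\rangle-s_t\le\|u_{t-1}\|^2+\frac{\|c_t\|^2}\delta-\frac{s_t}2 .$$
Now use $\|\alpha+\beta\|^2\le(1+\frac1\tau)\|\alpha\|^2+(1+\tau)\|\beta\|^2$ and $\lambda^2=\delta\tau$ to obtain
$$\|u_t\|^2\le\Big(1+\frac1\tau\Big)\Big(\|u_{t-1}\|^2+\frac{\|c_t\|^2+\|a_t\|^2}\delta-\frac{s_t}2\Big).$$
Unrolling this recursion gives, for all $t\le\tau$,
$$\|u_t\|^2+\frac12\sum_{j\le t}s_j\le\frac{4e\rho^2}\delta\le\frac{11\rho^2}\delta .$$

Consequently $\|u\|^2\le11m^2\rho^2$ and $\tau\sum_ts_t\le22m^2\rho^2$. Since $m\ge1$,
$$\|z\|_\Lambda^2=\|w\|^2+\tau\sum_ts_t\le2\|u\|^2+2\|a\|^2+22m^2\rho^2\le46m^2\rho^2. \qquad∎$$

### B.3 Definition and Cost of $K$

Let $\ell$ be the smallest odd integer with $\ell\ge42m$, and let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. Following Nemirovsky (1992), define a polynomial $r$ by
$$\sigma\,r(\sigma^2)=(-1)^{(\ell-1)/2}\,\frac3\ell\,T_\ell(\sigma/3).$$
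Then $r(0)=1$, and $|\sigma r(\sigma^2)|\le3/\ell$ on $[0,3]$. Write $r(s)=1-s\psi(s)$, where $\psi$ has degree $O(m)$, and set
$$G:=\psi(M^\top M)M^\top V,\qquad K:=\tfrac19G^\top\Lambda G .$$
The matrix $K$ is symmetric. Also $K\mathbf 1=0$, because $V\mathbf 1=0$.

By (5), $z(x)-Gx=r(M^\top M)z(x)$. Lemma 7 gives
$$\|z(x)-Gx\|_\Lambda\le7m\,\|Mr(M^\top M)\|\,\|z(x)\|\le\frac{21m}\ell\|z(x)\|\le\frac12\|z(x)\|_\Lambda .$$
So $\langle x,Kx\rangle=\frac19\|Gx\|_\Lambda^2$ lies between $\frac1{36}\|z(x)\|_\Lambda^2$ and $\frac14\|z(x)\|_\Lambda^2$. Together with (6), this proves (2).

It remains to compute $Kx$ without matrix square roots. Every intermediate vector has the form $(w,D\xi)$, and the nodes store $(w,\xi)$. Indeed, $Vx$ has this form, and
$$
\begin{aligned}
M(w,D\xi)&=\big((I-R)w+RD^2\xi,\ D(\xi/\lambda-Zw)\big),\\
M^\top(w,D\xi)&=\big((I-R^\top)w-Z^\top D^2\xi,\ D(R^\top w+\xi/\lambda)\big),\\
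\Lambda(w,D\xi)&=\big(w,\ D(2\xi-D^2\xi)/\delta\big),\\
V^\top(w,D\xi)&=\textstyle\sum_t(D^2\xi)_t/\sqrt\tau .
\end{aligned}
$$
The operators $R$ and $Z$ act only on the index $t$, so they and their transposes are applied locally. The vector $D^2\xi=(\xi_t-W_t\xi_t)_t$ takes one period, with $\xi_t$ sent in step $t$. A product with $K$ consists of $O(m)$ of these four operations. ∎

## C Proof of Theorem 3

**Strongly convex case.** We use the following result of Kovalev et al. (2021, Section 2.4 and Theorem 4). Let $\mathbf W$ be a matrix, not necessarily symmetric, such that $\mathbf W\mathbf 1=\mathbf W^\top\mathbf 1=0$ and
$$\|\mathbf Wx-x\|^2\le(1-1/\chi)\|x\|^2\qquad\text{for all }x\perp\mathbf 1 .$$
Then their method ADOM+ reaches $\sum_i\|x_i-x^\star\|^2\le\epsilon$ in $O(\chi\sqrt\kappa\log\frac1\epsilon)$ iterations. Each iteration uses $O(1)$ local gradients and $O(1)$ products with $\mathbf W$.

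By Theorem 2 we may take $\mathbf W=I-P$ and $\chi=4/3$. Each product then costs $O(H)$ steps.

**Non-convex case.** We use gradient tracking (Nedić et al., 2017) with $\eta=1/(2L)$. Let $X,Y\in\mathbb R^{n\times d}$ have rows $x_i,y_i$, and let $\partial f(X)$ have rows $\nabla f_i(x_i)$. Iterate
$$X_{k+1}=P^3(X_k-\eta Y_k),\qquad Y_{k+1}=P^3\big(Y_k+\partial f(X_{k+1})-\partial f(X_k)\big).$$
Start from $X_0=0$ and $Y_0=P^j\partial f(0)$, where $j=O(\log(2+\zeta_0^2/\epsilon))$ satisfies $4^{-j}\zeta_0^2\le\epsilon$. The row averages obey
$$\bar x_{k+1}=\bar x_k-\eta\bar y_k,\qquad \bar y_k=\frac1n\sum_i\nabla f_i(x_i^{(k)}).$$

Let $a_k$ and $b_k$ be the root mean square deviations of the rows of $X_k$ and of $\eta Y_k$ from their averages, and let $\omega_k:=a_k+b_k$. Then $\omega_0^2\le\eta^2\epsilon$, and
$$a_{k+1}\le\frac{\omega_k}8,\qquad b_{k+1}\le\frac18\Big(b_k+\frac{a_{k+1}+a_k+\eta\|\bar y_k\|}2\Big).$$
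Hence $\omega_{k+1}\le\frac12\omega_k+\frac\eta{16}\|\bar y_k\|$. Squaring and summing over $k<N$ gives
$$L^2\sum_k\omega_k^2\le\frac\epsilon2+\frac1{256}\sum_k\|\bar y_k\|^2. \tag{7}$$

Smoothness and the bound $\|\nabla f(\bar x_k)-\bar y_k\|\le L\omega_k$ give
$$f(\bar x_{k+1})\le f(\bar x_k)-\frac\eta2\|\nabla f(\bar x_k)\|^2-\frac\eta4\|\bar y_k\|^2+\frac\eta2L^2\omega_k^2 .$$
Summing and using (7), we get $\sum_k\big(\|\nabla f(\bar x_k)\|^2+L^2\omega_k^2\big)\le4LF_0+\epsilon$. Finally,
$$\frac1n\sum_i\|\nabla f(x_i^{(k)})\|^2\le2\|\nabla f(\bar x_k)\|^2+2L^2\omega_k^2 .$$
So $N=\lceil8LF_0/\epsilon\rceil+2$ iterations suffice, each taking $O(H)$ steps. ∎

## D Lower Bound

A *walk* is a sequence of nodes $i_s,\dots,i_t$ such that, for each $s<j\le t$, either $i_j=i_{j-1}$ or $(W_j)_{i_{j-1}i_j}>0$. Its *duration* is $t-s$. Information can travel only along walks.

**Proposition 8.** *For all $p,\tau,\delta$ there are a $(p,\tau,\delta)$-schedule and disjoint sets of nodes $S,S'$ with $|S|=|S'|\ge n/4$ such that every walk from $S$ to $S'$ and back to $S$ has duration at least $\Delta=\Omega(H)$. If $\min\{m,1/p\}\ge2^{11}$, every node has at most one peer in each step.*

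### D.1 A Chain of Exchangers

A *track* is a set of $k$ nodes numbered $1,\dots,k$. An *exchanger* from a source track to a target track lasts $2k-1$ steps. Call source node $i$ *row $i$*, and call target node $k+1-j$ *column $j$*. In step $i+j-1$, row $i$ meets column $j$, and the two apply the matrix
$$\begin{pmatrix}\delta&1-\delta\\1-\delta&\delta\end{pmatrix}.$$
Its eigenvalues are $1$ and $2\delta-1$. The pairs that meet in one step are disjoint.

We view mixing matrices as the transition matrices of a random particle. Even for $\delta=\frac12$, a chain of exchangers carries the particle far in one direction.

**Lemma 9.** *Let $k\ge128\delta b$. Run at most $b$ exchangers one after another, with the target of each serving as the source of the next. A particle placed uniformly on the first source track reaches the last target track with probability at least $1/4$.*

*Proof.* Suppose the next meeting of the particle is $(i,j)$. If it sits on row $i$, give it side $s=-1$ and label $i-j+1$. If it sits on column $j$, give it side $s=+1$ and label $i-j$. After the meeting, it is either on row $i$ with next meeting $(i,j+1)$, or on column $j$ with next meeting $(i+1,j)$. Hence:

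- With probability $1-\delta$, it changes side and keeps its label.
- With probability $\delta$, it keeps its side and its label changes by $s$.

We use the same formulas when an index reaches $k+1$ and the particle leaves the exchanger. A particle entering on source node $\ell$ has label $\ell$. A particle leaving on column $j$ has label $k+1-j$, which is its number in the target track. So the label carries over to the next exchanger. A particle leaving on row $i$ has label $i-k\le0$, and we call this a *failure*.

Follow the particle until it fails or passes all exchangers. This takes at most $2kb$ meetings. Let $\gamma:=\frac\delta{2(1-\delta)}\le\delta$, and let $Y$ be the sum over these meetings of
$$(\text{change of label})+\gamma\cdot(\text{change of side}).$$
Given the past, each term equals $s$ with probability $\delta$ and $-2\gamma s$ otherwise. Its conditional mean is zero, and its conditional second moment is $\delta/(1-\delta)\le2\delta$. Therefore $\mathbb EY^2\le4\delta kb$.

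Within one exchanger, the changes of side sum to at most $2$. So if the initial label exceeds $k/2$, a failure implies
$$Y\le-k/2+2\delta b\le-k/4 .$$
By Chebyshev's inequality, this has probability at most $64\delta b/k\le\frac12$. The initial label exceeds $k/2$ with probability at least $\frac12$. ∎

### D.2 The Schedule

Assume $\min\{m,1/p\}\ge2^{11}$, and choose the parameters as follows:

- $b$ is the largest power of two with $b\le\min\{m,1/p\}/128$, so $b\ge16$.
- $k$ is the smallest power of two with $k\ge\max\{1,128\delta b\}$, so $k\le1+256\delta b$.
- $r:=\lfloor(128bp)^{-1/2}\rfloor\ge1$, and $N:=rb$.

By (1),
$$N=\Omega\big(\sqrt{b/p}\big)=\Omega(H/\tau). \tag{8}$$

The nodes form *layers* $0,\dots,N$. For $\beta=0,\dots,r-1$, *block* $\beta$ consists of the layers $\beta b,\dots,(\beta+1)b$. Blocks of equal parity are disjoint.

Every layer has $8b$ tracks. Of these, $4b$ are idle, $2b$ are even and $2b$ are odd. Among the tracks of each parity, $b$ are assigned the *ranges* $1,2,\dots,b$, and the other $b$ are assigned range $b$.

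One period consists of three phases, followed by identity matrices.

1. Average exactly within each layer. This takes $\log_2(8bk)$ steps of pairwise averaging along the directions of a hypercube.
2. Run $b$ *slots* of $2k-1$ steps each, in the order $i=b,b-1,\dots,1$. In slot $i$, consider every block $\beta$ and every track that has the parity of $\beta$ and range at least $i$. Run an exchanger from this track in layer $\beta b+i$ to the same track in layer $\beta b+i-1$.
3. Average exactly within each layer again.

Every step consists of disjoint pairs and satisfies $W_t\succeq(2\delta-1)I$. The three phases fit into one period, because
$$2\log_2(8bk)+b(2k-1)\le3bk\le3b+768\,\delta b^2\le\tau .$$
Here we used $bk\ge16$, $b\le m/128$, $m\le\tau$ and $\delta m^2\le\tau$.

**Lemma 10.** *This schedule satisfies $\|Ax\|^2\le(1-p)\|x\|^2$ for all $x\perp\mathbf 1$.*

*Proof.* Let $\Gamma_{aa'}$ be the probability that a particle placed uniformly in layer $a$ ends phase 2 in layer $a'$. All layers have the same size, so $\Gamma$ is doubly stochastic. By phases 1 and 3, the norm of $A$ on $\mathbf 1^\perp$ equals the norm of $\Gamma$ on vectors $y\in\mathbb R^{N+1}$ with zero sum.

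The idle tracks give $\Gamma_{aa}\ge\frac12$. So $2\Gamma-I$ is doubly stochastic, and $\|(2\Gamma-I)y\|\le\|y\|$. Expanding this inequality yields
$$\|y\|^2-\|\Gamma y\|^2\ge\langle y,(I-\Gamma)y\rangle=\frac12\sum_{a,a'}\Gamma_{aa'}(y_a-y_{a'})^2. \tag{9}$$

Consider a particle in layer $\beta b+j$, where $1\le j\le b$, on a track of range $j$ with the parity of $\beta$. It stays in place until slot $j$ and then enters a chain of $j$ exchangers. By Lemma 9 it reaches layer $\beta b$ with probability at least $\frac14$. Counting tracks gives
$$\Gamma_{\beta b+j,\,\beta b}\ge\frac1{32b},\qquad \Gamma_{(\beta+1)b,\,\beta b}\ge\frac1{32b}+\frac1{32}.$$
Thus the right side of (9) is at least $\frac1{64}(\Sigma_1/b+\Sigma_2)$, where
$$\Sigma_1:=\sum_{\beta=0}^{r-1}\sum_{j=1}^b(y_{\beta b+j}-y_{\beta b})^2,\qquad \Sigma_2:=\sum_{\beta=0}^{r-1}(y_{(\beta+1)b}-y_{\beta b})^2 .$$

By Cauchy–Schwarz, $(y_{\beta b}-y_0)^2\le\beta\Sigma_2$. Since $y$ has zero sum,
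$$\|y\|^2\le\sum_a(y_a-y_0)^2\le2\Sigma_1+br^2\Sigma_2\le2br^2(\Sigma_1/b+\Sigma_2).$$
Hence $\|y\|^2-\|\Gamma y\|^2\ge\|y\|^2/(128br^2)\ge p\|y\|^2$. ∎

*Proof of Proposition 8.* First assume $\min\{m,1/p\}\ge2^{11}$ and use the schedule above. Only adjacent layers exchange data. Layers $a-1$ and $a$ do so only in the slot $i\equiv a\pmod b$.

A walk that rises by three layers within one period must cross three consecutive boundaries in increasing order. Two successive ones among them belong to slots $i$ and $i+1$ for some $i<b$. This is impossible, because slot $i+1$ comes before slot $i$. So a walk rises by at most two layers per period.

Let $S$ consist of the layers $a\le N/4$, and let $S'$ consist of the layers $a\ge3N/4$. A walk from $S$ to $S'$ meets at least $N/4$ periods. Its duration is therefore at least $(N/4-2)\tau\ge N\tau/8$, which is $\Omega(H)$ by (8).

Now assume $\min\{m,1/p\}<2^{11}$, so that $H=O(\tau/\sqrt p)$. Take $W_2=\dots=W_\tau=I$ and choose $W_1\succeq0$ as follows.

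- If $p>\frac1{16}$, take $n=2$ and $W_1=\frac12\mathbf 1\mathbf 1^\top$. Let $S$ and $S'$ be the two nodes.
- If $p\le\frac1{16}$, take a path on $n=4\lfloor1/(4\sqrt p)\rfloor$ nodes with Laplacian $\mathcal L$, and set $W_1=I-\mathcal L/4$. Its second eigenvalue is $\cos^2\frac\pi{2n}\le1-n^{-2}\le1-p$. Let $S$ and $S'$ be the first and last quarters of the path.

In both cases a round trip needs at least $n$ moves, and moves are possible only in the first step of a period. Its duration is at least $(n-1)\tau=\Omega(\tau/\sqrt p)$. ∎

### D.3 Proof of Theorem 4

Use the schedule of Proposition 8, and let $s:=|S|/n\in[\frac14,\frac12]$. In this subsection, $x_j$ denotes the $j$-th coordinate of $x\in\mathbb R^d$.

Both instances are built from functions $\phi_1(x_1)$ and $\phi_j(x_{j-1},x_j)$ for $j\ge2$. For $j\ge2$, the gradient of $\phi_j$ vanishes when both arguments are zero. Set
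$$f_i(x)=\frac\mu2\|x\|^2+\begin{cases}\sum_{j\text{ odd}}\phi_j,& i\in S,\\ \sum_{j\text{ even}}\phi_j,& i\in S',\\ 0,&\text{otherwise,}\end{cases}$$
with $\mu=0$ in the non-convex case. Terms of equal parity involve disjoint coordinates.

Suppose the memory of a node is supported on the first $j$ coordinates. Local computation can extend this support only if the node is in $S$ and $j$ is even, or the node is in $S'$ and $j$ is odd. In these cases it adds only coordinate $j+1$. In the strongly convex case the same holds for conjugate gradients, because $f_i$ separates over the disjoint groups of coordinates.

By induction, coordinate $j$ can be nonzero at a node only if some walk to that node has made $j$ alternating visits to $S,S',S,\dots$. Proposition 8 then shows that after $T$ steps, all memories are supported on the first
$$j_T:=2\lfloor T/\Delta\rfloor+2 \tag{10}$$
coordinates.

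**Strongly convex case.** Let $\theta\in(0,1)$ solve $(1-\theta)^2/\theta=2/(s(\kappa-1))$. Since $\kappa\ge2$,
$$\log\frac1\theta\le\frac{1-\theta}{\sqrt\theta}\le\frac4{\sqrt\kappa}.$$
With the convention $x_0:=1$, take
$$\phi_j=\frac{L-\mu}4(x_j-x_{j-1})^2\quad(1\le j\le d),\qquad \phi_{d+1}=\frac{L-\mu}4(1-\theta)x_d^2 .$$
Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Substituting into $\nabla f=0$ shows that $x_j^\star=\theta^j$.

Given $T$, take $d=2j_T$. By (10), every $x$ available after $T$ steps satisfies
$$\|x-x^\star\|^2\ge\sum_{j=j_T+1}^{d}\theta^{2j}\ge\frac12\theta^{2j_T}\|x^\star\|^2\ge\frac12\exp\Big(-\frac{16(T/\Delta+1)}{\sqrt\kappa}\Big)\|x^\star\|^2 .$$
This exceeds $\epsilon\|x^\star\|^2$ whenever
$$T<\Delta\Big(\frac{\sqrt\kappa}{16}\log\frac1{2\epsilon}-1\Big).$$
Choosing the largest such $T$ proves the claim for sufficiently small $\epsilon_0$.

**Non-convex case.** Carmon et al. (2020, Lemmas 1–3) construct smooth functions $\Psi,\Phi:\mathbb R\to\mathbb R$ that are bounded together with their first two derivatives, with $\Psi=0$ on $(-\infty,\frac12]$. They show that
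$$F_d(x):=-\Psi(1)\Phi(x_1)+\sum_{j=2}^d\big[\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\big]$$
satisfies $F_d(0)-\inf F_d\le12d$, and that $\|\nabla F_d(x)\|>1$ whenever $x_d=0$. Each of the $d$ summands is $\ell_0$-smooth for an absolute constant $\ell_0$.

Set
$$\alpha:=\frac{\ell_0\sqrt\epsilon}{sL},\qquad d:=\Big\lfloor\frac{LF_0}{48\ell_0\epsilon}\Big\rfloor .$$
Let $\phi_j$ be $L\alpha^2/\ell_0$ times the $j$-th summand, evaluated at $x/\alpha$. Each $f_i$ is then $L$-smooth, and $f(x)=(sL\alpha^2/\ell_0)F_d(x/\alpha)$. It follows that
$$f(0)-\inf f\le\frac{48\ell_0d\epsilon}L\le F_0,\qquad \|\nabla f(x)\|^2>\epsilon\ \text{ whenever }x_d=0 .$$
Only $\phi_1$ has a nonzero gradient at the origin, so $\zeta_0^2=O(\epsilon)$.

By (10), making $x_d$ nonzero requires $T\ge\Delta(d-2)/2$. For sufficiently small $\epsilon_0$, this is $\Omega(HLF_0/\epsilon)$. ∎
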